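\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Masks for Perturbation-Based Kernel Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The perturbation framework of Mitz and Shkolnisky approximates the eigenvectors of a kernel matrix by keeping a symmetric set of its entries, decomposing the resulting sparse matrix, and extending its eigenvectors. The Nystr\"om method is the case where the kept entries form a block. In this paper, we determine how much can be gained from other patterns. For bounded kernels and uniformly sampled points, the best data-independent pattern needs
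\[
\Theta\Big(\eps^{-3}\sqrt{\log(1/\eps)/\log\log(1/\eps)}\Big)
\]
entries to give the leading eigenvector with normalized residual $\eps$, whereas a block needs $\Theta(\eps^{-4})$. A random sparse pattern is optimal, and the lower bound holds even if the entries may be given nonnegative weights. The logarithmic factor disappears when the leading eigenvalue is large. We also show that for the two leading eigenvectors, the exponent $3$ cannot be improved by assuming a constant spectral gap.
\end{abstract}

\section{Introduction}

Kernel PCA, spectral clustering and many embedding algorithms need a few leading eigenvectors of an $n\times n$ kernel matrix $K$. For large $n$, a standard way to obtain them is the Nystr\"om method~\cite{WS}, which decomposes a small principal submatrix and extends its eigenvectors to the remaining points. Mitz and Shkolnisky~\cite{MS} identified this extension as a first-order perturbation formula. Their framework can therefore start from any symmetric matrix $K^s$ obtained by setting entries of $K$ to zero. They regard the decomposition of $K^s$ as the main cost, and compare several patterns numerically at an equal number of entries. This raises the question of what the best pattern with $s$ entries can achieve.

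For blocks, accuracy bounds are available from work on sublinear algorithms for matrices with bounded entries. Building on eigenvalue estimates in~\cite{BDDMR,SW}, Menand and Waingarten~\cite{MW} and Bhattacharjee, Musco and Rutkowski~\cite{BMR} extend the leading eigenvector of a random principal submatrix. Up to logarithmic factors, they reach error $\eps n$ with $\eps^{-2}$ sampled points, and hence with $\eps^{-4}$ entries. Their results also cover indefinite matrices. For positive semidefinite matrices, about $\eps^{-1}$ columns suffice if they are read in full before the decomposition, and about $\eps^{-3}$ entries suffice to estimate the eigenvalues~\cite{SW,BMR}. These last algorithms lie outside the framework of~\cite{MS}.

A second line of work keeps scattered entries~\cite{AMS}, possibly inside a sampled block~\cite{BDDMR}. To preserve a bounded kernel in the spectral norm, order $\eps^{-2}$ entries per row are necessary and sufficient~\cite{BDMRSW}. With $\eps^{-2}$ sampled points, this again gives $\eps^{-4}$ entries. An improvement must therefore use a matrix that is a poor approximation of the block in norm.

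The effects that limit such an improvement are known for particular random matrices. Symmetric noise pushes the largest eigenvalue up at second order~\cite{FK}, and in very sparse random graphs this eigenvalue is created by a large star~\cite{KS}. The harm done by symmetric sampling motivates the asymmetric methods of~\cite{BCN}. A similar balance between bias and variance appears when eigenspaces of disjoint samples are averaged~\cite{FWWZ}, and spreading few kernel evaluations over many points is the idea of incomplete U-statistics~\cite{Blom}. We are not aware of an earlier bound showing that no design of the pattern avoids these effects.

We make three contributions. First, we show that about $\eps^{-1}$ random entries per row, on $\eps^{-2}$ points, give the accuracy of the whole block after extension. For positive semidefinite matrices, this lowers the number of entries read before the extension in~\cite{MW,BMR} by a factor of nearly $1/\eps$. Second, and mainly, we prove a lower bound for all data-independent patterns that matches this up to a constant factor. Third, we show that the exponent is the same for well-separated eigenvalues when two eigenvectors are required.

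Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:main} states the main results. Section~\ref{sec:upper} analyzes the random pattern. Sections~\ref{sec:lower} and~\ref{sec:gap} give the lower bounds, and Section~\ref{sec:summary} lists what remains open. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\norm{\cdot}$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, and $\circ$ is the entrywise product. The principal submatrix of $M$ on an index set $S$ is $M_S$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

\subsection{Masks and their errors}

A \emph{kernel} is a positive semidefinite matrix $K\in\mathbb{R}^{n\times n}$, of any size, whose diagonal entries are at most $1$. We write $\Sigma=K/n$, and denote its eigenpairs by $(\lambda_i,u_i)$, with $1\ge\lambda_1\ge\lambda_2\ge\cdots$. The $i$th gap is $\gamma_i=\min_{j\ne i}|\lambda_i-\lambda_j|$.

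A \emph{mask} is a nonzero symmetric $N\times N$ matrix $M$ with nonnegative entries, where $N$ is arbitrary. It has \emph{budget} $s$ if at most $s$ of its entries are nonzero. A mask may be random, but it does not depend on the data. To apply it, we draw \emph{landmarks} $t_1,\dots,t_N$ independently and uniformly from $\{1,\dots,n\}$ and set $G_{jk}=K_{t_jt_k}$. If $w_i$ is a unit eigenvector for the $i$th largest eigenvalue of $M\circ G$, its \emph{extension} is
\begin{equation}\label{eq:ext}
\psi_i=\sum_{j=1}^N (w_i)_j\,Ke_{t_j}.
\end{equation}
Ties may be broken arbitrarily, and $\psi_i=0$ for $i>N$. Computing $w_i$ requires at most $s$ entries of $K$, and each coordinate of $\psi_i$ then requires $N$ more. As in~\cite{BMR}, we measure the residual
\[
\err_i=\frac{\norm{(\Sigma-\lambda_iI)\psi_i}}{\norm{\psi_i}} .
\]
If $\psi_i=0$, we set $\err_i=\lambda_1$ and $\sin\angle(\psi_i,u_i)=1$. Expanding $\psi_i$ in eigenvectors gives
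\begin{equation}\label{eq:basic}
\err_i\le\lambda_1,\qquad \gamma_i\sin\angle(\psi_i,u_i)\le\err_i .
\end{equation}

\subsection{The perturbation formula}

Suppose that the landmarks are distinct, which fails with probability at most $N^2/n$. Placing $M\circ G$ in their rows and columns gives an $n\times n$ matrix $K^s$. For masks with entries in $\{0,1\}$, these are the matrices of~\cite{MS}, with the data in random order. The all-ones mask gives the $l$-block scheme of that paper, and a band mask gives its $p$-band scheme.

Let $(\lambda_i^s,u_i^s)$ be the eigenpairs of $K^s$ obtained by padding $w_i$ with zeros, and let $U=[u_1^s,\dots,u_m^s]$. For a parameter $\mu$, the approximation in~\cite{MS} is
\begin{equation}\label{eq:MS}
\widetilde u_i=u_i^s+\sum_{k\le m,\;k\ne i}\frac{\langle (K-K^s)u_i^s,u_k^s\rangle}{\lambda_i^s-\lambda_k^s}\,u_k^s+\frac{(I-UU^T)(K-K^s)u_i^s}{\lambda_i^s-\mu}.
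\end{equation}
Since $Ku_i^s=\psi_i$, the vector $(\lambda_i^s-\mu)\widetilde u_i$ equals $\psi_i$ outside the $N$ landmarks, for every $m$ and $\mu$. Thus~\eqref{eq:ext} is the out-of-sample rule of the framework, applied at all points. For $m=1$ and $\mu=\lambda_1^s-w_1^TGw_1$, the two vectors agree on the landmarks too.

\subsection{Three classical inequalities}

Let $F$ be a polynomial of degree at most $4$ in independent uniform signs. Bonami's inequality~\cite[Chapter~9]{OD} states that $\E F^4\le 9^4(\E F^2)^2$. With $c_0=1/324$, it implies
\begin{equation}\label{eq:bonami}
(\E F^2)^{1/2}\le81\,\E|F|,\qquad
\Prob\big(F\ge\E F+c_0\sqrt{\operatorname{Var}F}\big)\ge c_0^2 .
\end{equation}
The first bound follows from H\"older's inequality. For the second, we may assume mean $0$ and variance $1$, and then $2c_0\le\E\max(F,0)\le c_0+\Prob(F\ge c_0)^{1/2}$.

Seginer's theorem~\cite{Seg} concerns an $r\times r$ matrix $Y$ with i.i.d.\ centered entries. For $1\le k\le2\log r$,
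\begin{equation}\label{eq:seginer}
\E\norm{Y}^k\le C^k\Big(\E\max_j\norm{Ye_j}^k+\E\max_j\norm{Y^Te_j}^k\Big).
\end{equation}

Finally, A.~A.~Markov's inequality states that a polynomial $P$ of degree at most $L$ satisfies $\max_J|P'|\le(2L^2/|J|)\max_J|P|$ on any interval $J$. By duality, it holds for polynomials with values in a normed space.

\section{The best accuracy of the framework}\label{sec:main}

Let $\ell(s)=\sqrt{\log s/\log\log s}$. In the following theorems $s$ is sufficiently large, and the infimum is over all masks with budget $s$, including random ones.

\begin{theorem}[Optimal error]\label{thm:main}
We have
\[
\inf_M\ \sup_K\ \E\err_1\asymp\Big(\frac{\ell(s)}{s}\Big)^{1/3},
\qquad
\inf_M\ \sup_{K:\ \lambda_1\ge1/4}\ \E\err_1\asymp s^{-1/3}.
\]
Both upper bounds are attained by masks with entries in $\{0,1\}$. If only all-ones masks are allowed, both quantities are of order $s^{-1/4}$.
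\end{theorem}

Solving for $s$ gives the numbers of entries stated in the abstract. The kernels used in the lower bound have a small gap, whereas the analysis in~\cite{MS} is intended for eigenvalues that stay apart. The next theorem addresses that regime.

\begin{theorem}[Separated eigenvalues]\label{thm:gap}
Let $(K,i)$ range over all kernels and indices $i\in\{1,2\}$ with $\lambda_i,\gamma_i\ge1/1600$. Then
\[
\frac{c\,s^{-1/3}}{\log^5s}\le\inf_M\ \sup_{(K,i)}\ \E\sin\angle(\psi_i,u_i)\le C\,s^{-1/3}.
\]
\end{theorem}

\section{Random sparse kernel approximation}\label{sec:upper}

In this section, we prove the upper bounds. Let $x_j=K^{1/2}e_{t_j}$, and let $X$ be the $N\times n$ matrix with rows $x_j^T/\sqrt N$. Then $\norm{x_j}\le1$, $\E x_jx_j^T=\Sigma$ and $XX^T=G/N$. By independence,
\begin{equation}\label{eq:cov}
\E\norm{X^TX-\Sigma}^2\le\E\norm{X^TX-\Sigma}_F^2\le1/N .
\end{equation}
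For a scaling $d>0$, put $E=(M\circ G)/d-XX^T$. The following deterministic bound shows that the norm of $E$ affects the extension only through its square.

\begin{proposition}[Error of the extension]\label{prop:det}
Suppose that $\lambda_i>0$, and let $\kappa=\lambda_1/\lambda_i$. Then $\err_i\le4\kappa\delta$, where
\[
\delta=\norm{X^TX-\Sigma}+\frac{2\norm{X^TEX}}{\lambda_i}+\frac{16\lambda_1\norm{E}^2}{\lambda_i^2}.
\]
\end{proposition}

The \emph{Bernoulli mask} with parameters $N,d$ has independent entries on and above the diagonal, equal to $1$ with probability $d/N$ and to $0$ otherwise. Let $\omega(x)=x/\log(1+x)$, which is increasing for $x>0$.

\begin{proposition}[Error of the Bernoulli mask]\label{prop:bern}
Let $N$ be sufficiently large and $1/\lambda_1\le d\le N^{2/3}$. For every $i$ with $\lambda_i>0$,
\[
\E\err_i\le C\Big(\frac{\lambda_1}{\lambda_i}\Big)^3\left(\frac1{\sqrt N}+\frac1d\,\omega\Big(\frac{\log N}{d\lambda_1}\Big)\right).
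\]
\end{proposition}

These propositions are proved in Appendices~\ref{app:det} and~\ref{app:bern}. We apply them with $s/4\le Nd\le s/2$. By Chebyshev's inequality, the Bernoulli mask is then zero or exceeds the budget with probability $O(1/s)$. In that case we use any admissible mask instead, which adds $O(1/s)$ to the expected error.

Take first $N=\lfloor(s/2)^{2/3}\rfloor$ and $d=\sqrt N$. For $\lambda_i\ge1/1600$, Proposition~\ref{prop:bern} gives $\E\err_i\le Cs^{-1/3}$. With~\eqref{eq:basic}, this proves the upper bound in Theorem~\ref{thm:gap} and the second upper bound in Theorem~\ref{thm:main}.

For arbitrary kernels, write $\ell=\ell(s)$ and take $N=\lfloor(s/(2\ell))^{2/3}\rfloor$ and $d=\ell\sqrt N$. If $\lambda_1\le N^{-1/2}$, then $\err_1\le N^{-1/2}$ by~\eqref{eq:basic}. Otherwise $d\lambda_1\ge\ell$, and $\omega(\ell^{-1}\log s)\le C\ell$. In both cases $\E\err_1\le CN^{-1/2}\le C(\ell/s)^{1/3}$.

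For the all-ones mask with $d=N=\lfloor\sqrt s\rfloor$, we have $E=0$. Proposition~\ref{prop:det} and~\eqref{eq:cov} give $\E\err_1\le4/\sqrt N$.

\section{A lower bound for arbitrary masks}\label{sec:lower}

In this section, we prove the lower bounds in Theorem~\ref{thm:main}. A mask need not be regular or connected, and its own spectral gap may be arbitrarily small, so we cannot expand its eigenvectors in a perturbation series. We work instead with two quantities defined by its Perron vector.

Let $B$ be a mask with $\rho(B)=1$, and let $\varphi$ be a nonnegative unit vector with $B\varphi=\varphi$. Define
\[
\alpha=\Big(\sum_j\varphi_j^4\Big)^{1/2},\qquad \beta=\sum_{j,k}B_{jk}^2\varphi_k^2 .
\]
Both lie in $(0,1]$. For the normalized adjacency matrix of a connected $d$-regular graph on $N$ vertices, $\alpha=N^{-1/2}$ and $\beta=1/d$. They thus generalize the two terms in Proposition~\ref{prop:bern}.

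\subsection{Restriction to a random half}

Keeping half of the indices should roughly halve the spectral radius. With constant probability, it leaves more than that.

\begin{proposition}\label{prop:half}
Let $S$ be a uniformly random subset of the indices of $B$, and let $c_1=c_0/4$. Then
\[
\Prob\big(2\rho(B_S)>1+c_1\max(\alpha,\beta)\big)\ge c_0^2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:half}.

\subsection{The structure of accurate masks}

A small budget prevents $\alpha$ and $\beta$ from both being small. When they are both small, the mask contains many stars. Here a star is an index, called the center, joined by nonzero entries to other indices, called the leaves.

\begin{proposition}\label{prop:stars}
Suppose that $B$ has budget $s$.
\begin{enumerate}
\item[(a)] We have $s\alpha^2\beta\ge1$.
\item[(b)] If $\alpha,\beta\le\eta\le1/64$, then $B$ contains at least $1/(2\eta)$ vertex-disjoint stars, each with $\lfloor1/(64\eta)\rfloor$ leaves, whose edges all have weight at least $1/(128s\eta^2)$.
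\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:stars}. Part (a), which is an equality for regular graphs, is the source of the exponent $1/3$. Part (b) is the source of the factor $\ell(s)$.

\subsection{Two hard kernels}

Let $\eps=1/(2q)$ for a large integer $q$, and let $n$ be any multiple of $4q$. We use two block-diagonal kernels with constant blocks.
\begin{itemize}
\item $K_1$ has a first block of size $n/2$ with entries $1/2$, a second block of size $n/4$ with entries $1-4\eps$, and zeros elsewhere. Here $\lambda_1=1/4$ and $\lambda_2=1/4-\eps$.
\item $K_2$ has a first block of size $n/2$ with entries $4\eps$, and $q$ blocks of size $\eps n$ with entries $1$. Here $\lambda_1=2\eps$ and $\lambda_2=\eps$.
\end{itemize}
We say that a mask \emph{fails} if every leading eigenvector of $M\circ G$ vanishes on the landmarks in the first block. In that case $\psi_1$ vanishes on the first block, and so $\err_1\ge\eps$.

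\begin{proposition}\label{prop:lower}
Let $M$ be a fixed $N\times N$ mask with budget $s$, and let $\eps$ be sufficiently small.
\begin{enumerate}
\item[(a)] If $s\le c\eps^{-3}$ or $N\le c\eps^{-2}$, then $M$ fails on $K_1$ with probability at least $c$.
\item[(b)] If $s\le c\eps^{-3}\ell(1/\eps)$, then $M$ fails on one of $K_1,K_2$ with probability at least $c$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. The two kernels do not depend on $M$, so averaging extends the proposition to random masks, with the probability halved in (b). Choose $\eps$ to be a small multiple of $(\ell(s)/s)^{1/3}$ in (b), and of $s^{-1/3}$ in (a). For all-ones masks, where $N\le\sqrt s$, choose a small multiple of $s^{-1/4}$ in (a). This completes the proof of Theorem~\ref{thm:main}.

Failure cannot be repaired by a better extension formula that respects the block structure. Indeed, every nonzero vector that vanishes on the first block has Rayleigh quotient at most $\lambda_1-\eps$. When the $m$ leading eigenvalues of $K^s$ are simple, each $u_k^s$ is supported in one block. The bound then applies to~\eqref{eq:MS} for every $m$ and $\mu$, to the second-order formula of~\cite{MS}, and to any number of subsequent power iterations.

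The sparse scheme of~\cite{MS} keeps the largest entries of $K$. It depends on the data, so Theorem~\ref{thm:main} does not cover it, but its worst case is easy to describe. Take a block of size $3n/4$ with entries $1/2$ and a block of size $n/4$ with entries $1$. For all $s\le n^2/16$, the kept entries lie in the second block, and the error is at least $1/8$.

\section{Kernels with a constant gap}\label{sec:gap}

In this section, we give the lower bound in Theorem~\ref{thm:gap}. Call a mask \emph{gapped} if all its eigenvalues other than the first, counted with multiplicity, are below $\rho(M)/2$. A mask that is not gapped can return the leading eigenvector of $K$ twice. For a gapped mask, we expand the extension around a constant kernel and recover an analogue of Proposition~\ref{prop:stars}(a) from its Taylor coefficients.

\begin{proposition}\label{prop:gap}
Let $M$ be a possibly random mask with a sufficiently large budget $s$.
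\begin{enumerate}
\item[(a)] If $M$ is never gapped, there is a kernel of rank two with $\lambda_2=\gamma_2=1/1600$ and $\E\sin\angle(\psi_2,u_2)\ge1/2$.
\item[(b)] If $M$ is always gapped, there is a kernel of rank at most two with $\lambda_1\ge\gamma_1\ge1/8$ and $\E\sin\angle(\psi_1,u_1)\ge cs^{-1/3}/\log^5s$.
\end{enumerate}
In both cases, $n$ may be taken arbitrarily large.
\end{proposition}

The proof is in Appendix~\ref{app:gap}. Any random mask satisfies one of the two conditions with probability at least $1/2$. Conditioning on that event completes the proof of Theorem~\ref{thm:gap}.

\section{Summary and future work}\label{sec:summary}

We have determined, up to a constant factor, the worst-case accuracy of the leading eigenvector in the perturbation framework with a data-independent mask. The freedom to choose the mask improves the error from $s^{-1/4}$ to $(\ell(s)/s)^{1/3}$, and no further. The optimal mask and the block both use $\Theta(\eps^{-2})$ landmarks, so the smaller eigenproblem does not raise the order of the cost of the extension. The results are asymptotic, and we have not optimized the constants.

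Our lower bounds concern this framework rather than all algorithms that read $s$ entries. They do not cover adaptive masks, signed weights, or combinations of several decompositions. For a constant gap, two questions remain. We do not know whether the factor $\log^5s$ can be removed, or whether a mask that is not gapped can do better when only the leading eigenvector is required.

\appendix

\section{Proof of Proposition~\ref{prop:det}}\label{app:det}

If $\delta>\lambda_i/4$, the claim follows from $\err_i\le\lambda_1$. Assume that $\delta\le\lambda_i/4$. Then $X$ has rank at least $i$, $\norm{X}^2\le2\lambda_1$ and $\norm E\le\lambda_i/8$. We use the standard resolvent reduction for low-rank perturbations (see, e.g.,~\cite{BGN}). For $\tau\ge\lambda_i/2$, let
\[
F(\tau)=\tau X^T(\tau I-E)^{-1}X=X^TX+\frac{X^TEX}{\tau}+\frac{X^TE^2(\tau I-E)^{-1}X}{\tau}.
\]
Since $\tau I-E\succeq(\lambda_i/4)I$, we have $\norm{F(\tau)-\Sigma}\le\delta$.

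Let $A=XX^T+E=(M\circ G)/d$, and let $\nu$ be its $i$th eigenvalue. The matrix $\tau I-A$ is congruent to $I-YY^T$, where $Y=(\tau I-E)^{-1/2}X$, and $Y^TY=F(\tau)/\tau$. Hence $A$ and $F(\tau)$ have the same number of eigenvalues above $\tau$. By Weyl's inequality, this number is less than $i$ at $\tau=\lambda_i+\delta$, and at least $i$ for $\lambda_i/2\le\tau<\lambda_i-\delta$. Thus $|\nu-\lambda_i|\le\delta$.

Put $v=X^Tw_i$. The eigenvalue equation gives $w_i=(\nu I-E)^{-1}Xv$, so $v\ne0$ and $F(\nu)v=\nu v$. Therefore
\[
\norm{(\Sigma-\lambda_iI)v}\le2\delta\norm v,\qquad v^T\Sigma v\ge(\lambda_i-2\delta)\norm v^2\ge\tfrac12\lambda_i\norm v^2 .
\]
The extension $\psi_i$ is a positive multiple of $\Sigma^{1/2}v$. We conclude that
\[
\err_i=\frac{\norm{\Sigma^{1/2}(\Sigma-\lambda_iI)v}}{\norm{\Sigma^{1/2}v}}\le2\delta\sqrt{2\kappa}\le4\kappa\delta .
\]

\section{Proof of Proposition~\ref{prop:bern}}\label{app:bern}

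By~\eqref{eq:basic} and~\eqref{eq:cov}, the event $\norm{X^TX-\Sigma}>\lambda_1$ contributes at most $N^{-1/2}$ to $\E\err_i$. Fix landmarks outside this event. Then $|G_{jk}|\le1$, and
\begin{equation}\label{eq:rows}
\sum_kG_{jk}^2=N\norm{Xx_j}^2\le2\lambda_1N\qquad\text{for all }j .
\end{equation}
Write $p=d/N$, $\Delta=d\lambda_1\ge1$ and $Z=dE$, so that $Z_{jk}=(M_{jk}-p)G_{jk}$. We claim that, with expectations over the mask,
\begin{equation}\label{eq:two}
\E\norm{X^TEX}^2\le\frac{4\lambda_1^2}{N},\qquad \E\norm Z^2\le C\Delta\,\omega\Big(\frac{\log N}{\Delta}\Big).
\end{equation}
Substituting~\eqref{eq:cov} and~\eqref{eq:two} into Proposition~\ref{prop:det} proves the result.

For the first bound, $X^TEX=(Nd)^{-1}\sum_{j,k}Z_{jk}x_jx_k^T$. The variables $Z_{jk}$ with $j\le k$ are independent and centered, so
\[
\E\norm{X^TEX}_F^2\le\frac{2p}{(Nd)^2}\sum_{j,k}G_{jk}^2\le\frac{4\lambda_1}{Nd}\le\frac{4\lambda_1^2}{N}.
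\]

For the second bound, we use the moment comparison of Bandeira and van Handel~\cite{BvH}. Let $\xi$ be a Bernoulli$(p)$ variable multiplied by an independent uniform sign. By symmetrization, $\E\norm Z^2\le4\E\norm{Z'}^2$, where $Z'$ is symmetric with independent entries $\xi_{jk}G_{jk}$ for $j\le k$. Set
\[
h=\lfloor\tfrac13\log N\rfloor,\qquad r=\lceil2\lambda_1N\rceil+2h .
\]
Since $\lambda_1N\ge N^{1/3}$, we have $h\le\log r$ and, for large $N$, $r\le3\lambda_1N$. Let $Y$ be a symmetric $r\times r$ matrix with independent copies of $\xi$ on and above the diagonal.

Expand $\E\operatorname{tr}(Z')^{2h}$ and $\E\operatorname{tr}Y^{2h}$ over closed walks, and group together walks that differ only by a relabeling of the vertices. Only classes that traverse every edge an even number of times contribute. Consider such a class with $v\le2h$ vertices and $e$ distinct edges, counting loops. For $Z'$, keep a factor $G_{jk}^2$ for each edge of a spanning tree and bound the other factors of $G$ by $1$. Summing over the leaves one at a time with~\eqref{eq:rows}, the class contributes at most $p^eN(2\lambda_1N)^{v-1}$. For $Y$, it contributes
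\[
p^e\,r(r-1)\cdots(r-v+1)\ge p^e\,r\,(2\lambda_1N)^{v-1}.
\]
Hence $\E\norm{Z'}^{2h}\le(N/r)\E\operatorname{tr}Y^{2h}\le N\E\norm Y^{2h}$.

The matrix $Y$ is the sum of two triangular matrices. Each is a conditional expectation of an $r\times r$ matrix with i.i.d.\ entries distributed as $\xi$. Jensen's inequality and~\eqref{eq:seginer} therefore give $\E\norm Y^{2h}\le C^h\,r\,\E W^h$, where $W$ is binomial with parameters $r,p$, and has mean at most $3\Delta$. With $\theta=\log(1+h/\Delta)$,
\[
\E W^h\le(h/\theta)^h\,\E e^{\theta W}\le(h/\theta)^he^{3\Delta(e^\theta-1)}=\big(e^3\Delta\,\omega(h/\Delta)\big)^h .
\]
Taking $h$th roots and using $(Nr)^{1/h}\le C$ proves~\eqref{eq:two}.

\section{Proof of Proposition~\ref{prop:half}}\label{app:half}

Let $\sigma_j=1$ for $j\in S$ and $\sigma_j=-1$ otherwise. Put $D=\operatorname{diag}(\sigma)$, $\Xi=I+D$ and $H=\Xi B\Xi-\Xi$. The largest eigenvalue of $\Xi^{1/2}B\Xi^{1/2}$ is $2\rho(B_S)$. Thus, for any vector $z$ and any $g\ge0$,
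\begin{equation}\label{eq:test}
F:=z^THz-g\,z^T\Xi z>0\quad\Longrightarrow\quad2\rho(B_S)>1+g .
\end{equation}
Let $y=BD\varphi$. Then $H\varphi=\Xi y$, and
\begin{equation}\label{eq:phiH}
\varphi^TH\varphi=\varphi^TD\varphi+\varphi^TDBD\varphi,\qquad \E\,\varphi^TH\varphi=\sum_jB_{jj}\varphi_j^2\ge0 .
\end{equation}
We use one test vector for $\alpha$ and another for $\beta$.

First take $z=\varphi$ and $g=c_0\alpha/4$. By~\eqref{eq:phiH}, $\E F\ge-g$. The part of $F$ that is linear in the signs is $(1-g)\sum_j\varphi_j^2\sigma_j$, and it is orthogonal to the remaining terms. Hence $\sqrt{\operatorname{Var}F}\ge\alpha/2$, and $\E F+c_0\sqrt{\operatorname{Var}F}>0$.

Next take $z=\varphi+y/3$ and $g=\beta/9$. Since $y^TDy$ is odd in $\sigma$, we have $\E\,y^T\Xi y=\E\norm y^2=\beta$. Also $H\succeq-3\Xi$, because $\norm{\Xi^{1/2}B\Xi^{1/2}}\le2$. Therefore
\[
\E\,z^THz=\E\,\varphi^TH\varphi+\tfrac23\E\,y^T\Xi y+\tfrac19\E\,y^THy\ge\tfrac23\beta-\tfrac13\beta=\tfrac13\beta .
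\]
Moreover, $\E\,z^T\Xi z\le2\E\norm z^2=2(1+\beta/9)<3$, so $\E F>0$.

In both cases $F$ has degree at most $4$ in $\sigma$, and~\eqref{eq:bonami} gives $\Prob(F>0)\ge c_0^2$. Apply~\eqref{eq:test} with the choice corresponding to the larger of $\alpha$ and $\beta$, and note that $c_1\le1/9$.

\section{Proof of Proposition~\ref{prop:stars}}\label{app:stars}

By the symmetry of $B$, the inequality $2\varphi_j\varphi_k\le\varphi_j^2+\varphi_k^2$, and $\norm B=1$,
\begin{equation}\label{eq:ab}
\sum_{j,k}B_{jk}^2\varphi_j\varphi_k\le\beta,\qquad\sum_{j,k}B_{jk}\varphi_j^2\varphi_k^2\le\alpha^2 .
\end{equation}
Part (a) follows from H\"older's inequality over the nonzero entries:
\[
1=\sum_{j,k}B_{jk}\varphi_j\varphi_k=\sum_{B_{jk}\ne0}\big(B_{jk}^2\varphi_j\varphi_k\big)^{1/3}\big(B_{jk}\varphi_j^2\varphi_k^2\big)^{1/3}\le(\beta\alpha^2s)^{1/3}.
\]

For (b), give the ordered pair $(j,k)$ the mass $B_{jk}\varphi_j\varphi_k$. The total mass is $1$. Since $B\varphi=\varphi$, the pairs that meet a set $V$ have mass at most $2\sum_{j\in V}\varphi_j^2$. We discard three symmetric families of pairs, each of mass at most $1/8$.
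\begin{enumerate}
\item Pairs that meet $V=\{j:\varphi_j^2>16\eta^2\}$. Here $\sum_{j\in V}\varphi_j^2\le\alpha^2/(16\eta^2)\le1/16$.
\item Pairs with $B_{jk}>8\eta$. By~\eqref{eq:ab}, their mass is at most $\beta/(8\eta)$.
\item Remaining pairs with $B_{jk}<1/(128s\eta^2)$. At most $s$ of these have positive mass, and each has mass at most $1/(8s)$.
\end{enumerate}
The surviving pairs have mass at least $5/8$.

Let $a=\lfloor1/(64\eta)\rfloor\ge1$. Take a maximal family of vertex-disjoint stars with $a$ leaves formed by surviving pairs, and let $U$ be the set of their vertices. By maximality, the matrix of surviving entries outside $U$ has at most $a$ nonzero entries per row, including the diagonal. Its norm, and hence its mass, is at most $8\eta a\le1/8$.

The pairs that meet $U$ thus have mass at least $1/2$. As $U$ is disjoint from $V$, this gives $32\eta^2|U|\ge1/2$. The number of stars is $|U|/(a+1)\ge|U|/(2a)\ge1/(2\eta)$.

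\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Call an index set $J$ \emph{dominant} if $\rho(M_J)\ge\rho(M_{J^c})$ and $\rho(M_J)\ge\rho(M)/4$, where an empty matrix has spectral radius $0$. We first show that a uniformly random $J$ is dominant with probability at least $1/6$.

Let $v\ge0$ be a unit Perron vector of $M$. Let $Q$ be the sum of $M_{jk}v_jv_k$ over the pairs with both indices in $J$ or both in $J^c$. Then $0\le Q\le\rho(M)$ and $\E Q\ge\rho(M)/2$, so $\Prob(Q\ge\rho(M)/4)\ge1/3$. Since $Q\le\max(\rho(M_J),\rho(M_{J^c}))$, the claim follows from the symmetry between $J$ and $J^c$.

For each dominant $J$, fix a nonnegative unit Perron vector of $M_J/\rho(M_J)$, and let $\alpha_J,\beta_J$ be the corresponding quantities. Put $\eta=8\eps/c_1$.

\medskip
\emph{Case 1: $\max(\alpha_J,\beta_J)\ge\eta$ for every dominant $J$.} Apply $M$ to $K_1$. Let $J$ index the landmarks outside the first block, and let $S$ index those in the second block. Then $J$ is uniformly random, and given $J$, the set $S$ is a uniformly random subset of $J$. Moreover,
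\[
M\circ G=\tfrac12M_{J^c}\oplus(1-4\eps)M_S\oplus0 .
\]
By Proposition~\ref{prop:half}, with probability at least $c_0^2/6$, the set $J$ is dominant and $2\rho(M_S)>(1+8\eps)\rho(M_J)$. For $\eps\le1/8$ we have $(1-4\eps)(1+8\eps)\ge1$. Hence $(1-4\eps)\rho(M_S)>\rho(M_{J^c})/2$ on this event, and $M$ fails.

\medskip
\emph{Case 2: $\alpha_J,\beta_J<\eta$ for some dominant $J$.} Proposition~\ref{prop:stars}(a) gives $s>\eta^{-3}$, and $\alpha_J^2\ge1/N$ gives $N>\eta^{-2}$. This case is therefore impossible under the hypothesis of (a), which proves (a).

For (b), fix this $J$. By Proposition~\ref{prop:stars}(b), $M$ contains at least $1/(2\eta)$ disjoint stars with $a=\lfloor1/(64\eta)\rfloor$ leaves, whose edges have weight at least
\[
b=\frac{\rho(M)}{512\,s\eta^2}.
\]
For small $\eps$, we have $c\le a\eps\le1/2$. Now apply $M$ to $K_2$, and put $k=\lfloor\ell(1/\eps)^2/2\rfloor$. Call a star \emph{active} if the landmark of its center lies in one of the $q$ small blocks, and the landmarks of exactly $k$ of its leaves lie in that same block. The probability of this is
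\[
\frac12\binom ak\eps^k(1-\eps)^{a-k}\ge\frac14\Big(\frac{a\eps}{k}\Big)^k\ge\frac{\sqrt\eps}{4}.
\]
The last step uses $k/(a\eps)\le\log(1/\eps)$, which holds for small $\eps$. The stars are active independently, and there are at least $c/\eps$ of them. So for small $\eps$, some star is active with probability at least $1/2$.

On that event, the part of $M\circ G$ belonging to the small blocks entrywise dominates a star with $k$ leaves and weight $b$. Its largest eigenvalue is thus at least $b\sqrt k$. The part belonging to the first block has norm at most $4\eps\rho(M)$. Hence $M$ fails whenever
\[
s<\frac{\sqrt k}{2048\,\eps\eta^2},
\]
and the right-hand side is of order $\eps^{-3}\ell(1/\eps)$.

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Let $B=M/\rho(M)$. We use only eigenvectors with positive eigenvalues, so we may delete the zero rows and columns of $B$ and assume that $N\le s$.

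\subsection{Masks that are not gapped}

Let $K$ have a block of size $399n/400$ with entries $1$ and a block of size $n/400$ with entries $1/4$. Then $\lambda_2=\gamma_2=1/1600$, and $u_2$ is supported on the small block. Fix the mask, and let $P$ be the coordinate projection onto the landmarks in the small block. Then
\[
B\circ G=(I-P)B(I-P)+\tfrac14PBP .
\]
Let the columns of $V$ be two leading orthonormal eigenvectors of $B$. Since $\E\norm{PV}_F^2=1/200$, we have $\norm{PV}\le1/10$ with probability at least $1/2$. On this event, every unit vector $z$ in the range of $V$ satisfies
\[
z^T(I-P)B(I-P)z\ge z^TBz-2\norm{Pz}\ge\tfrac12-\tfrac15>\tfrac14 .
\]
So the two leading eigenvalues of $B\circ G$ exceed $\norm{PBP/4}$, and $Pw_2=0$. Thus $\psi_2$ vanishes on the small block, which proves (a).

\subsection{Gapped masks}

Put $L=\lceil10\log s\rceil$ and $r=1/(100L)$. Let $\chi\in\{\pm1\}^n$ have zero sum. For $a,\theta\in[0,r/2]$, define
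\[
K(a,\theta)=\tfrac14\big[(\one+a\chi)(\one+a\chi)^T+\theta(\chi-a\one)(\chi-a\one)^T\big].
\]
The vectors $\one+a\chi$ and $\chi-a\one$ are orthogonal and have equal norms. Hence this is a kernel with $\lambda_1=(1+a^2)/4$ and $\lambda_2=\theta\lambda_1$. Suppose that $\E\sin\angle(\psi_1,u_1)\le\eps$ for all these kernels, where we may take $\eps\ge1/s$. We will show that $CsL^{15}\eps^3\ge1$, which proves (b).

The variables $\sigma_j=\chi_{t_j}$ are independent uniform signs. Put $D=\operatorname{diag}(\sigma)$, $f=\one+a\sigma$, $g=\sigma-a\one$, and
\[
A=4B\circ G=B\circ(ff^T+\theta gg^T).
\]
Let $\varphi\ge0$ be the unit Perron vector of $B$, let $p=\varphi/\norm\varphi_1$, and let $R$ be the pseudoinverse of $I-B$. Since $B$ is gapped,
\begin{equation}\label{eq:R}
\tfrac12(I-\varphi\varphi^T)\preceq R\preceq2I .
\end{equation}

\emph{Step 1: analytic continuation.} Allow complex $|a|,|\theta|\le r$ in the formulas for $f$, $g$ and $A$. Entrywise, $|A-B|\le4rB$. Let $W=(I+A)/2$ and $W_0=(I+B)/2$. Then $\norm{W-W_0}\le2r\le0.02$, and $|W-W_0|\le4rW_0$ entrywise.

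The matrix $W_0$ has the simple eigenvalue $1$, and its other eigenvalues lie in $[0,3/4]$. So the spectrum of $W$ lies inside the circles $|z-1|=0.1$ and $|z|=0.85$, and its resolvent has norm at most $13$ on them. The first circle encloses a simple eigenvalue $\zeta$ with spectral projection $\Pi$, both analytic in $(a,\theta)$. Integrating over the second gives $\norm{W^L-\zeta^L\Pi}\le13(0.85)^L$.

Set $w=\zeta^L\Pi p$. We have $W_0p=p$, and $|W^L-W_0^L|\le((1+4r)^L-1)W_0^L$ entrywise. For large $s$, it follows that
\begin{equation}\label{eq:l1}
\norm{w-p}_1\le(1+4r)^L-1+13\sqrt s\,(0.85)^L\le\tfrac14 .
\end{equation}
Consequently $|f^Tw|\ge1/2$ and $|g^Tw|\le3/2$. The function
\[
T(a,\theta)=\frac{g^Tw}{f^Tw}
\]
is therefore analytic and bounded by $3$. For $a,\theta\in[0,r/2]$, the vector $w$ spans the leading eigenspace of $A$, and $\tan\angle(\psi_1,u_1)=|\theta T|\le1$. Hence $\E|\theta T|\le2\eps$ on this square.

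\medskip
\emph{Step 2: bounds on the Taylor coefficients.} Truncate the Taylor series of $\theta T$ at degree $L$ in each variable. By Cauchy's estimates, the truncation error on the square is at most $12\cdot2^{-L}\le\eps$. The truncated series is a polynomial with values in the space of integrable random variables, with norm at most $3\eps$ on the square. By Markov's polynomial inequality, each differentiation multiplies this bound by at most $4L^2/r=400L^3$. Applying $\partial_\theta$, $\partial_a\partial_\theta$ and $\partial_\theta^2$ at the origin gives
\begin{equation}\label{eq:coef}
\E|T|\le CL^3\eps,\qquad\E|\partial_aT|\le CL^6\eps,\qquad\E|\partial_\theta T|\le CL^6\eps .
\end{equation}
If the mask is random, some realization satisfies all three bounds with $4C$ in place of $C$, and we fix it. From now on, all functions and derivatives are evaluated at the origin. There $T=\sigma^Tp$, so~\eqref{eq:bonami} and~\eqref{eq:coef} give
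\begin{equation}\label{eq:p}
\norm p=(\E T^2)^{1/2}\le CL^3\eps .
\end{equation}

Let a prime denote either partial derivative. First-order perturbation theory gives $w'=L\zeta'p+RA'p$, where $|\zeta'|=|\varphi^TA'\varphi|/2\le1$. By~\eqref{eq:l1} and Cauchy's estimate, $\norm{w'}_1\le25L$. Differentiating the quotient $T$, the multiple of $p$ cancels, and we obtain
\begin{equation}\label{eq:der}
T'=(g')^Tp-T\,(f')^Tp+\sigma^TRA'p-T\,\one^TRA'p,\qquad|\one^TRA'p|\le26L .
\end{equation}

\emph{Step 3: the derivative in $a$.} Here $f'=\sigma$, $g'=-\one$ and $A'p=(I+B)Dp$. Since $|T|\le1$, equation~\eqref{eq:der} gives
\[
\big|\partial_aT+1-\sigma^TR(I+B)Dp\big|\le27L|T| .
\]
The inequality $(1+x)/(1-x)\ge(1+x)^2$ on $[-1,1)$ shows that $R(I+B)\succeq(I+B)^2-4\varphi\varphi^T$. Writing $b_1=\sum_{j,k}B_{jk}^2p_k$ and using $B_{kk}\ge0$, we get
\[
\E\,\sigma^TR(I+B)Dp=\sum_kp_k[R(I+B)]_{kk}\ge1+b_1-4\norm p .
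\]
With~\eqref{eq:coef} and~\eqref{eq:p}, this yields
\begin{equation}\label{eq:b1}
b_1\le\E|\partial_aT|+31L\norm p\le CL^6\eps .
\end{equation}

\emph{Step 4: the derivative in $\theta$.} Here $f'=g'=0$ and $A'=DBD$. Let $Y=\sigma^TRDBDp$, a polynomial of degree at most $3$ in the signs. By~\eqref{eq:bonami} and~\eqref{eq:coef}--\eqref{eq:der}, $(\E Y^2)^{1/2}\le CL^6\eps$. Computing the fourth moments of the signs gives
\[
\E[YT]=\sum_{j,k}R_{jj}B_{jk}p_k^2+\sum_{j,k}R_{jk}B_{jk}p_jp_k+\sum_{j,k}R_{jk}B_{kk}p_jp_k-2\sum_jR_{jj}B_{jj}p_j^2 .
\]
By~\eqref{eq:R}, $0\le B_{jk}\le1$ and $Bp=p$, the last three terms are at most $2\norm p^2$, $2\norm p^2$ and $4\norm p^2$ in absolute value. Let $b_2=\sum_{j,k}B_{jk}p_k^2$. Since $R_{jj}\ge(1-\varphi_j^2)/2$, the first term is at least $(b_2-\norm p^2)/2$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:b2}
b_2\le2(\E Y^2)^{1/2}\norm p+17\norm p^2\le CL^9\eps^2 .
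\end{equation}

Finally, H\"older's inequality over the nonzero entries of $B$, together with~\eqref{eq:b1} and~\eqref{eq:b2}, gives
\[
1=\sum_{j,k}B_{jk}p_k=\sum_{B_{jk}\ne0}\big(B_{jk}^2p_k\big)^{1/3}\big(B_{jk}p_k^2\big)^{1/3}\le(s\,b_1b_2)^{1/3}\le\big(CsL^{15}\eps^3\big)^{1/3}.
\]
Thus $\eps\ge cs^{-1/3}/\log^5s$, which proves (b).

\end{document}
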